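# The Price of Combining Estimators of a Normal Mean Matrix When the Covariance Matrix Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $m\times p$ normal mean matrix is estimated under the invariant quadratic loss. The covariance matrix is unknown, and a Wishart matrix with $n$ degrees of freedom is observed. We ask how closely one estimator can follow the smallest of the risks of $K$ arbitrary estimators based on the same data. Suppose that $n\ge\kappa p+2$ for a fixed $\kappa>1$. If also $mn^2\ge p^3$, which is automatic for $m\ge p$, the worst-case excess risk has the exact order

$$\min\Big\{mp,\ \sqrt{mp}\,\log K+\frac{mp}{n}\min(\log K,p)\Big\}.$$

For $n<p$, the excess is at least $m(p-n)$ already for two estimators. For $n\ge\kappa p+2$ and $mp\ge3$, the combined estimator can be made exactly minimax. Its excess risk is then at most of order $\sqrt{mp}+(m+p)p/n$ times a logarithm of $K$ and of the noncentrality. If the given estimators are equivariant shrinkage estimators and $|m-p|\ge2$, the logarithm can be replaced by $\log\{K(n+m)\}$ on the whole parameter space. The combined estimators are shown to exist but are not given in closed form.

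*Key words and phrases:* Aggregation, decision theory, Efron-Morris estimator, James-Stein estimator, MANOVA model, minimaxity, oracle inequality, shrinkage estimation.

## 1 Introduction

Many estimators of a normal mean matrix are minimax, including those of James and Stein (1961), Efron and Morris (1976) and, for an unknown covariance matrix, Konno (1991, 1992). They reduce the risk in different parts of the parameter space. Tsukuma and Kubokawa (2005) therefore combined the James-Stein estimator and a modified Stein estimator with a random weight. They gave a condition for minimaxity and found by simulation that the combination keeps the advantages of both components. Yuasa and Kubokawa (2023) studied further weighted estimators. This paper examines how far such a combination is possible in general.

Let $X$ and $S$ be independent, with

$$X\sim\mathcal N_{m\times p}(\Theta,I_m\otimes\Sigma),\qquad S\sim\mathcal W_p(n,\Sigma),\tag{1.1}$$

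where $\omega=(\Theta,\Sigma)$ is unknown. An estimator is any measurable function $\delta(X,S)$, and its risk is

$$R(\omega,\delta)=E\operatorname{tr}(\delta-\Theta)\Sigma^{-1}(\delta-\Theta)^t.$$

Put $d=mp$. The estimator $X$ is minimax with constant risk $d$, so minimaxity means that $R\le d$ everywhere. Let $F$ be the diagonal matrix of the $m\wedge p$ largest eigenvalues of $XS^{-1}X^t$. The equivariant class of Konno and of Tsukuma and Kubokawa is

$$\delta(\Psi)=\begin{cases}X\{I_p-Q\Psi(F)Q^{-1}\},&m\ge p,\\ \{I_m-O\Psi(F)O^t\}X,&m<p.\end{cases}\tag{1.2}$$

Here $\Psi$ is diagonal, $Q^tSQ=I_p$, $Q^tX^tXQ=F$, and $XS^{-1}X^t=OFO^t$ with $O$ orthogonal.

Define the *price* $P(K)$ as the infimum of the numbers $r$ such that, for any $\delta_1,\dots,\delta_K$, some $\delta$ satisfies

$$R(\omega,\delta)\le\min_kR(\omega,\delta_k)+r\quad\text{for all }\omega.$$

We consider two questions.

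(a) How large is the price, and how much of it is due to not knowing $\Sigma$?

(b) Can the combined estimator be exactly minimax as well?

For a known covariance matrix, George (1986) obtained minimax combinations by mixing superharmonic marginals, and Bhagwat, Strawderman and George (2026) obtained proper Bayes versions. Oracle inequalities with remainder of order $\log K$ are due to Leung and Barron (2006) for projections, and to Dalalyan and Salmon (2012) and Bellec (2018) for classes of affine estimators. Bellec and Zhang (2021) treated selection among Lipschitz estimators. Baraud, Giraud and Huet (2014) allowed arbitrary estimators and an unknown scalar variance, with a leading constant above one and a remainder that depends on approximating subspaces. In none of these papers does the loss involve an unknown covariance matrix.

Except in Section 3.2, we assume that

$$n\ge\kappa p+2\quad\text{for a fixed }\kappa>1,\tag{1.3}$$

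and we put

$$\rho=\sqrt d+\frac{(m+p)p}{n},\qquad \varphi(K)=\min\Big\{d,\ \sqrt d\log K+\frac dn\min(\log K,p)\Big\}.$$

Section 2 reduces both questions to bounding the fall in Bayes risk when the index of the best estimator is revealed. The Bayes rule in (1.1) is a quotient of two matrix-valued posterior means, so the identity of Brown (1971) between Bayes risk and Fisher information is unavailable. We control the numerator and the denominator by separate integrations by parts.

Section 3 answers (a): $P(K)$ is of order $\varphi(K)$ when $mn^2\ge p^3$. The term containing $d/n$ is caused by the unknown covariance matrix, and for fixed $K$ it dominates when $n<\sqrt{mp}$. Its lower bound uses the reduction of mean estimation to estimation of a covariance ratio, due to Efron and Morris (1976) and Tsukuma and Kubokawa (2005, equation (2.2)). We also show that $\kappa$ cannot be taken below one.

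Section 4 answers (b). The given estimators need not be minimax or smooth. For the class (1.2) with $|m-p|\ge2$, the guarantee is uniform in $\omega$.

We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_r$ for the $L^r$ norm, and $E[U;\mathcal E]=E[U1_{\mathcal E}]$. Positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

## 2 Bayes risks with a revealed label

### 2.1 Basic inequalities

The first lemma is a standard form of the minimax theorem, related to the restricted Bayes method of Hodges and Lehmann (1952).

**Lemma 2.1** *Let $b(\omega)\in[0,\infty]$. If the Bayes risk of every finitely supported prior $\pi$ is at most $\int b\,d\pi$, then some estimator satisfies $R(\omega,\delta)\le b(\omega)$ for all $\omega$.*

Write $X=\Theta+Z\Sigma^{1/2}$ and $S=\Sigma^{1/2}Y^tY\Sigma^{1/2}$, where $Z$ and $Y$ are independent standard normal matrices of sizes $m\times p$ and $n\times p$. We call $(Z,Y)$ the noise. Define

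$$W=Y^tY/n,\qquad N=1+\|W\|+\frac{\|Z\|^2}{m+p},$$

$$V_1=\operatorname{tr}ZWZ^t-m\operatorname{tr}W,\qquad V_2=|W-I|^2-\frac{p+1}{n}\operatorname{tr}W.$$

Also put $r_0=n\wedge(m+p)$ and $h(r)=r(1+r/r_0)^2$. Note that

$$|Z|^2\le2dN,\qquad d/r_0\le\rho.\tag{2.1}$$

**Lemma 2.2**

(i) *For $r\ge2$, we have $\|N\|_r\le C(1+r/r_0)$, $\|V_1\|_r\le C\sqrt d\,h(r)$ and $\|V_2\|_r\le C(p/n)h(r)$.*

(ii) *There are constants $C_1,c_1>0$ such that*
$$\beta=N\,1\{N>C_1\text{ or }\|W^{-1}\|>C_1\}$$
*satisfies $\|\beta\|_2\le Ce^{-2c_1r_0}$.*

(iii) $\big\|\log(1+\|W^{-1}\|)\big\|_3\le C$.

A *labelled prior* is a joint law of $\omega$ and a label $J$, independent of the noise. Put

$$D=(X,S),\qquad M=(S/n)^{1/2},\qquad \xi=(X-\Theta)\Sigma^{-1}M,\qquad\Omega=M\Sigma^{-1}M.$$

For any random quantity $U$, write $\bar U=E[U\mid D]$ and $U_J=E[U\mid D,J]$. The loss of $\delta=X-gM$ is

$$|Z|^2-2\operatorname{tr}g\xi^t+\operatorname{tr}g\Omega g^t.$$

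Hence the Bayes risk is $d-E\gamma$ when $J$ is hidden and $d-E\gamma^*$ when $J$ is revealed, where

$$\gamma=\operatorname{tr}\bar\xi\bar\Omega^{-1}\bar\xi^t,\qquad \gamma^*=\operatorname{tr}\xi_J\Omega_J^{-1}\xi_J^t\le E[|Z|^2\mid D,J].\tag{2.2}$$

Put

$$\Delta=E(\gamma^*-\gamma),\qquad w_k(D)=\Pr(J=k\mid D),\qquad L=-\log w_J(D).$$

**Lemma 2.3** *For a finitely supported labelled prior,*

$$E|\xi_J-\bar\xi|^2=E[V_1L],\qquad E|\Omega_J-\bar\Omega|^2=E[V_2L].$$

These are analogues of de Bruijn's identity (Stam, 1959), obtained by the integration by parts of Stein (1981). They are useful because the laws of $V_1$ and $V_2$ do not depend on the prior.

**Lemma 2.4** *For a finitely supported labelled prior and any event $\mathcal E$ determined by $D$,*

$$E[\gamma^*-\gamma;\mathcal E]\le C\big\{E|\xi_J-\bar\xi|^2+(m+p)E|\Omega_J-\bar\Omega|^2+dE[\beta;\mathcal E]\big\}.$$

### 2.2 Proofs of Lemmas

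**Proof of Lemma 2.1.** Ignore the points where $b=\infty$, and fix $\omega_0$ with $b(\omega_0)<\infty$. In $L^2(P_{\omega_0})$, the sets $\{\delta:R(\omega,\delta)\le b(\omega)+\varepsilon\}$ are convex. They are closed by Fatou's lemma, since the sampling distributions are equivalent. Thus they are weakly closed, and those with $\omega=\omega_0$ are weakly compact.

If their intersection over all $\omega$ and $\varepsilon>0$ were empty, a finite subfamily would have empty intersection. Separation in the finite-dimensional space of risk vectors would then give a finitely supported $\pi$ and $\varepsilon>0$ such that $\int R\,d\pi\ge\int b\,d\pi+\varepsilon$ for every estimator with finite risks. The Bayes rule of $\pi$ is bounded, so it has finite risks. This contradicts the assumption. ■

**Proof of Lemma 2.2.** We use two published inequalities.

- For an $a\times b$ standard normal matrix with $a\ge b$, each of the events $s_{\max}>\sqrt a+\sqrt b+t$ and $s_{\min}<\sqrt a-\sqrt b-t$ for its singular values has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
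- For a smooth function $u$ of a standard normal vector, $\|u-Eu\|_r\le C\sqrt r\,\big\||\nabla u|\big\|_r$ (Pisier, 1986).

The first gives the bound on $N$, and also

$$\big\|\,\|W-I\|\,\big\|_r\le C\sqrt{pr/n}\,(1+r/r_0)^{1/2}.$$

We have $E[V_1\mid Y]=0$ and $EV_2=0$. Moreover,

$$|\nabla_ZV_1|=2|ZW|\le C\sqrt d\,N^{3/2},$$

$$|\nabla_YV_2|=\frac2n\Big|Y\Big\{2(W-I)-\frac{p+1}nI\Big\}\Big|\le C\sqrt{\frac{pN}n}\Big(\|W-I\|+\frac pn\Big).$$

The second inequality, applied conditionally on $Y$ in the case of $V_1$, proves (i).

By (1.3) and the first inequality, the event defining $\beta$ has probability at most $3e^{-cr_0}$ for large $C_1$. Hölder's inequality gives (ii).

Finally, $E\operatorname{tr}W^{-1}=np/(n-p-1)\le Cp$. For $t\ge C_1$ it follows that

$$\Pr(\|W^{-1}\|>t)\le\min(e^{-cn},Cp/t)\le Ct^{-1/2},$$

which gives (iii). ■

**Proof of Lemma 2.3.** Differentiating the likelihood gives

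$$\nabla_XL=(\xi_J-\bar\xi)M^{-1},\qquad\nabla_SL=\tfrac12M^{-1}(\Omega_J-\bar\Omega)M^{-1}.$$

Given $(\omega,J)$, both $L$ and its gradient grow at most polynomially in $(Z,Y)$. We may therefore use

$$E[U\cdot\nabla L]=E[(z\cdot U-\operatorname{div}U)L]$$

for a polynomial vector field $U$ in the standard normal variables $z$.

First take the field $ZW$ in the variable $Z$. It moves $X$ with velocity $\xi M$, so $U\cdot\nabla L=\operatorname{tr}\xi(\xi_J-\bar\xi)^t$. This has mean $E|\xi_J-\bar\xi|^2$, and $z\cdot U-\operatorname{div}U=V_1$.

Next take the field $Y(W-I)/n$ in the variable $Y$. It moves $S$ with velocity $2M(\Omega-I)M$, so $U\cdot\nabla L=\operatorname{tr}(\Omega-I)(\Omega_J-\bar\Omega)$. This has mean $E|\Omega_J-\bar\Omega|^2$. Since $\operatorname{div}(YY^tY)=(n+p+1)|Y|^2$,

$$z\cdot U-\operatorname{div}U=\operatorname{tr}W^2-\operatorname{tr}W-\frac{n+p+1}n\operatorname{tr}W+p=V_2.\qquad■$$

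**Proof of Lemma 2.4.** Put $g=\bar\xi\bar\Omega^{-1}$ and

$$\Gamma=\operatorname{tr}(\xi_J-g\Omega_J)\Omega_J^{-1}(\xi_J-g\Omega_J)^t.$$

Expansion shows that $\bar\Gamma=E[\gamma^*\mid D]-\gamma$, so it suffices to bound $E[\Gamma;\mathcal E]$.

The matrices $\Omega$ and $W$ have the same eigenvalues. Also $\|\xi\|\le\sqrt{m+p}\,N$ and $N\le C_1+\beta$. Because $\beta\ge1$ whenever $\beta\neq0$, the condition $\bar\beta\le1/2$ implies

$$\bar\Omega\ge I/(2C_1),\qquad\|g\|^2\le C(m+p),\qquad|g|^2\le Cd.$$

Likewise, $\beta_J\le1/2$ implies $\Omega_J\ge I/(2C_1)$. There are three cases.

- If $\bar\beta\le1/2$ and $\beta_J\le1/2$, use $\xi_J-g\Omega_J=(\xi_J-\bar\xi)-g(\Omega_J-\bar\Omega)$ to get
$$\Gamma\le C|\xi_J-\bar\xi|^2+C(m+p)|\Omega_J-\bar\Omega|^2.$$
- If $\bar\beta\le1/2<\beta_J$, then (2.1) and (2.2) give $\Gamma\le2\gamma^*+2\operatorname{tr}g\Omega_Jg^t\le CdN_J\le Cd\beta_J$.
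- The event $\bar\beta>1/2$ is determined by $D$, and on it $\bar\Gamma\le2d\bar N\le Cd\bar\beta$.

Taking expectations over $\mathcal E$ completes the proof. ■

## 3 The price of combination

### 3.1 Case of $n\ge\kappa p+2$

**Theorem 3.1** *Under (1.3), for every $K\ge2$,*

$$c\,\varphi(K)\le P(K)\le C\min\Big\{d,\ \sqrt d\log K+\frac{(m+p)p}n\min(\log K,p)\Big\}.$$

*In particular, $c\,\varphi(K)\le P(K)\le C\varphi(K)$ if $mn^2\ge p^3$, and hence whenever $m\ge p$.*

The lower bound uses priors supported on randomly drawn points. This is the random coding method of Shannon (1948), applied where the information density has its transition, as in Han and Verdú (1993) and Polyanskiy, Poor and Verdú (2010).

Let a parameter $\vartheta$ have law $\nu$, and let the data, generated from $\vartheta$ and the noise, have a positive density $p_\vartheta$. Put $q=\int p_\vartheta\,d\nu$ and $\iota=\log(p_\vartheta/q)$, evaluated at the data. A *random code* consists of independent draws $\vartheta_{kj}$ from $\nu$, for $k\le K$ and $j\le T$. Its labelled prior is uniform on these points and gives $\vartheta_{kj}$ the label $k$.

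**Lemma 3.1** *Let $V$ be a centered function of the noise, and suppose that*

$$\|V\|_2\le v,\qquad\|\iota-E\iota\|_4\le s,\qquad-E[V\iota]\ge c_0vs.$$

*There are $c',C'>0$, depending only on $c_0$, with the following property. If $C'\le\log K\le s$, then for some $T$ the average of $E[VL]$ over the random code is at least $c'v\log K$.*

The lemma is proved in Section 3.3.

**Proof of Theorem 3.1.** Write $\ell=\log K$.

*Upper bound.* The estimator $X$ shows that $P(K)\le d$. Given $\delta_1,\dots,\delta_K$ and a finitely supported prior, let $J$ minimize $R(\omega,\delta_k)$. Then $ER(\omega,\delta_J)\ge d-E\gamma^*$, so the Bayes risk is at most $E\min_kR(\omega,\delta_k)+\Delta$. By Lemma 2.1, it suffices to bound $\Delta$.

Since $L\ge0$ and $Ee^L\le K$, we have $\|L\|_2\le\ell+\sqrt2$. Lemmas 2.2 and 2.3 give

$$E|\xi_J-\bar\xi|^2\le C\sqrt d\,\ell,\qquad E|\Omega_J-\bar\Omega|^2\le Cp\ell/n.$$

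The second expectation is also at most $E|\Omega-I|^2=p(p+1)/n$. Finally, $dE\beta\le Cd/r_0\le C\rho$. Lemma 2.4 now gives the upper bound. The last assertion of the theorem follows because $mn^2\ge p^3$ means $p^2/n\le\sqrt d$.

*Lower bound.* For any labelled prior with $K$ labels, let $\delta_k$ be the Bayes rule given $J=k$. Averaging the inequality that defines the price shows that $P(K)\ge\Delta$. Also, $P$ is nondecreasing, and combining estimators in groups of $K$ shows that

$$P(K^j)\le jP(K).\tag{3.1}$$

We use two constructions.

*Codes for the mean.* Let $\Sigma=I$, and let $\nu$ make the entries of $\Theta$ independent standard normal variables. Put $V=|Z|^2-d$. The proof of Lemma 2.3, with the field $Z$, gives for every code

$$\Delta=E|Z_J-\bar Z|^2=E[VL].\tag{3.2}$$

Here $\iota=|X|^2/4-|Z|^2/2$ up to a constant. Thus $-E[V\iota]=d/2$, $\|V\|_2=\sqrt{2d}$ and $\|\iota-E\iota\|_4\le C\sqrt d$. Lemma 3.1 gives $P(K)\ge c\sqrt d\,\ell$ for $C\le\ell\le\sqrt d$.

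For large $d$, (3.1) and monotonicity extend this to

$$P(K)\ge c\min(d,\sqrt d\,\ell),\qquad K\ge2.\tag{3.3}$$

For bounded $d$, (3.3) follows from two equally likely means at distance one.

*Codes for the covariance matrix.* Let $A=\Sigma^{-1}$ satisfy $I\le A\le3I$. Given $(A,J)$, let

$$\Theta\sim\mathcal N_{m\times p}\big(0,I_m\otimes(I-\Sigma)\big).\tag{3.4}$$

Then $X$ is standard normal and independent of $(A,J,S)$, and $E[X-\Theta\mid D,A,J]=X\Sigma$. Therefore $\gamma^*=\operatorname{tr}XA_J^{-1}X^t$ and $\gamma=\operatorname{tr}X\bar A^{-1}X^t$. With $H=A_J-\bar A$,

$$A_J^{-1}=\bar A^{-1}-\bar A^{-1}H\bar A^{-1}+\bar A^{-1}HA_J^{-1}H\bar A^{-1}.$$

The middle term has mean zero, so

$$\Delta\ge\frac m{27}E|A_J-\bar A|^2.\tag{3.5}$$

Only the observation $S$ now matters. For any random symmetric $H$ with $\|H\|\le2$,

$$cE|H|^2-Cp/n\le E|MHM|^2\le CE|H|^2+Cp/n.\tag{3.6}$$

Indeed, the eigenvalues of $M^2$ are within a factor of three of those of $W$. By Lemma 2.2 (ii) with $m=n$, the event that they are not bounded above and below by constants contributes at most $Cpe^{-cn}\le Cp/n$.

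Let $\nu$ be the normal law on symmetric matrices with density proportional to $\exp(-an|A-2I|^2)$, conditioned on $\|A-2I\|\le1$. Since $n\ge p$, an absolute constant $a$ can be chosen so that the conditioning event has probability at least $1/2$. Under $\nu$, both $|A-2I|$ and $|A-\bar A|$ have $L^8$ norm at most $Cp/\sqrt n$. We check the conditions of Lemma 3.1 with $V=V_2$, $v=Cp/n$ and $s=Cp$.

Put $p'=p(p+1)/2$. The density of $\nu$ is at most $(Cn)^{p'/2}$. The mutual information of $A$ and $S$ is at most the mean Kullback-Leibler divergence from the model $A=2I$, which is at most $CnE|A-2I|^2\le Cp'$. Thus the differential entropy of $A-\bar A$ is at least $-(p'/2)\log(Cn)$. Since the normal law maximizes entropy for a given second moment,

$$E|A-\bar A|^2\ge cp^2/n.$$

We have $\nabla_S\iota=(\bar A-A)/2$. The second integration by parts in Lemma 2.3, together with (3.6), gives for large $p$

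$$-E[V_2\iota]=E|M(A-\bar A)M|^2\ge cp^2/n.$$

Next regard $\iota$ as a function of $(Y,A)$. Its derivative in $A$ at fixed $S$ is $(nA^{-1}-S)/2$, and $A\mapsto A^{-1/2}$ is Lipschitz in the Frobenius norm on $A\ge I$. The chain rule gives

$$|\nabla_Y\iota|+n^{-1/2}|\nabla_A\iota|\le C\sqrt n\,\big\{(1+\|W\|)|A-\bar A|+|W-I|\big\}.$$

The right side has $L^4$ norm at most $Cp$. The law of $(Y,\sqrt nA)$ is uniformly log-concave, so it satisfies $\operatorname{Var}u\le CE|\nabla u|^2$ (Brascamp and Lieb, 1976). Applying this to $\iota-E\iota$ and to its square gives $\|\iota-E\iota\|_4\le Cp$.

Lemma 3.1, Lemma 2.3 for the observation $S$ alone, (3.5) and (3.6) now give $P(K)\ge c(d/n)\ell$ for $C\le\ell\le p$. As before, for large $p$ this extends to

$$P(K)\ge c\frac dn\min(\ell,p),\qquad K\ge2.\tag{3.7}$$

For bounded $p$, use (3.5) with the two equally likely values $A=I$ and $A=I+n^{-1/2}e_1e_1^t$. Their Kullback-Leibler divergence is at most $1/4$. Hence $E|A_J-\bar A|^2=E[w_1w_2]/n\ge c/n$, which gives (3.7).

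The bounds (3.3) and (3.7) prove $P(K)\ge c\,\varphi(K)$. ■

**Remark 3.1** When $\Sigma$ is known, (3.2) bounds the price by $C\sqrt d\log K$. The second term of $\varphi$ is therefore entirely due to the unknown covariance matrix. For $m\ge p$ and $n$ of order $p$, it raises the price of two estimators from order $\sqrt{mp}$ to order $m$. When $mn^2$ is much smaller than $p^3$, the two bounds of Theorem 3.1 can differ, and we do not know the exact order.

### 3.2 Case of $n<p$

**Theorem 3.2** *If $n<p$, every estimator with bounded risk satisfies $R(\omega,\delta)\ge m(p-n)$ for all $\omega$. Consequently $P(2)\ge m(p-n)$.*

**Proof.** Put $G=X-\delta$, and use (3.4) with $\Sigma^{-1}=I+vv^t$ for $v\in\mathbb R^p$. The average risk is at least $E|(X\Sigma-G)v|^2$. Since $|\Sigma v|\le1$, the quantity $E|Gv|^2$ is bounded in $v$. If $E_0$ denotes expectation at $(\Theta,\Sigma)=(0,I)$, a change of measure gives

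$$E_0\big[|Gv|^2e^{-v^tSv/2}\big]=O\big((1+|v|^2)^{-n/2}\big).$$

Integrating against $e^{-\varepsilon|v|^2/2}dv$ for $0<\varepsilon<1$, we get

$$E_0\big[\det(S+\varepsilon I)^{-1/2}\operatorname{tr}G(S+\varepsilon I)^{-1}G^t\big]=O(\varepsilon^{-(p-n)/2}).$$

Let $\Pi$ be the orthogonal projection on the kernel of $S$. The left side is at least

$$\varepsilon^{-(p-n)/2-1}E_0\big[\det(S+I)^{-1/2}|G\Pi|^2\big].$$

Letting $\varepsilon\to0$ shows that $G\Pi=0$ almost surely. This holds at every $\omega$, since the sampling distributions are equivalent.

The loss is therefore at least the sum of the squared distances of the rows of $Z$ from the row space of $Y$. This sum has mean $m(p-n)$. For the last assertion, take $\delta_1=X$ and $\delta_2=0$ and consider $\Theta=0$. ■

### 3.3 Proof of Lemma 3.1

Write $\ell=\log K$ and $\psi(t)=E[V;\iota<t]$. Since $EV=0$,

$$\int\psi(t)\,dt=-E[V\iota]\ge c_0vs.$$

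The Cauchy-Schwarz and Markov inequalities, with $\Pr(\iota<t)\le e^t$, give

$$|\psi(t)|\le v\min\{e^{t/2},\ s^2/(t-E\iota)^2\}.$$

Put $b=8/c_0$ and assume $s\ge b$. Then the integral of $|\psi|$ outside $\{t\ge0:|t-E\iota|\le bs\}$ is at most $c_0vs/2$. Cover this set by at most $(2b+1)s/\ell$ consecutive intervals of length $\ell$ in $[0,\infty)$. One of them, say $[u,u+\ell]$, satisfies

$$\int_u^{u+\ell}\psi(t)\,dt\ge\frac{c_0v\ell}{2(2b+1)}.\tag{3.8}$$

Take $T=\lceil e^u\rceil$ and $y=e^\iota/T$. Evaluating all densities at the data, put

$$U_1=\frac1{Tq}\sum_jp_{\vartheta_{Jj}},\qquad U_K=\frac1{Tq}\sum_{k,j}p_{\vartheta_{kj}}.$$

Then $L=\log(U_K/U_1)$. For $r=1$ and $r=K$, the following facts hold when the code is random.

- We have $U_r\ge y$, because $y$ is the term of the true point.
- We have $E(U_r-y)\le r$, because the other points are independent of the data.
- We have $\Pr(U_r<re^{-t})\le e^{-t}$, because $qU_r/r$ is the density of the data given the code, and also given $J$ when $r=1$.

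Hence $\log U_r-\log\max(y,r)$ has exponential tails and an absolutely bounded $L^2$ norm. Moreover,

$$\log\max(y,K)-\log\max(y,1)=\int_{\log T}^{\log T+\ell}1\{\iota<t\}\,dt,$$

and $|\log T-u|\le\log2$. Thus $E[VL]$ differs from the left side of (3.8) by at most an absolute constant times $v$. This proves the lemma for large $C'$. ■

## 4 Combination with exact minimaxity

### 4.1 Minimax combined estimators

Let $\tau$ be the trace of $\Theta\Sigma^{-1}\Theta^t$, and let $\lambda$ be its $(m\wedge p)$-th largest eigenvalue. Let $\delta_1,\delta_2,\dots$ be a finite or countable family of estimators, with weights $a_k>0$ such that $\sum_ka_k\le1$.

**Theorem 4.1** *Assume (1.3).*

(1) *If $d\ge3$, there is a minimax estimator $\delta$ such that, for all $\omega$ and $k$,*
$$R(\omega,\delta)\le R(\omega,\delta_k)+C\rho\log\frac{2+\tau/d}{a_k}.$$

(2) *If $|m-p|\ge2$, the same holds with $2+\tau/d$ replaced by $m+p+\lambda$.*

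For the class (1.2), the dependence on the parameter disappears.

**Theorem 4.2** *Assume (1.3) and $|m-p|\ge2$. Let each $\delta_k$ have the form (1.2) with a measurable $\Psi$. Then there is a minimax estimator $\delta$ such that, for all $\omega$ and $k$,*

$$R(\omega,\delta)\le R(\omega,\delta_k)+C\rho\log\frac{n+m}{a_k}.$$

For example, let $m$, $n$ and $p$ be of the same order, so that the minimax risk is of order $p^2$. Under the assumptions of Theorem 4.2, one minimax estimator is everywhere within $O(p\log p)$ of the best of polynomially many members of (1.2). These may include the James-Stein estimator and the modified Efron-Morris, Stein, Dey and Haff estimators of Tsukuma and Kubokawa (2005).

We need two lemmas, proved in Section 4.2. In case (1) of Theorem 4.1 put $t=1+\tau/d$, and in case (2) put $t=(m+p)^2(m+p+\lambda)$.

**Lemma 4.1** *In each case there are a statistic $f=f(D)\ge1$ and an estimator $\delta_0$ such that, at every $\omega$,*

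$$\|e^{-f}\|_2\le C/t,\qquad\|f\|_3\le C\log(1+t),\qquad R(\omega,\delta_0)\le d-cd/t.$$

**Lemma 4.2** *If (1.3) holds, $|m-p|\ge2$ and $\lambda>0$, every estimator of the form (1.2) satisfies*

$$R(\omega,\delta(\Psi))\ge d-C(n+m)^7/\lambda.$$

**Proof of Theorem 4.1.** Put $\ell_k=\log\{(1+t)/a_k\}$. We apply Lemma 2.1 with

$$b(\omega)=\min\Big[d,\ \inf_k\{R(\omega,\delta_k)+C_0\rho\ell_k\}\Big],$$

where $C_0\ge1$ is chosen at the end. No other constant below depends on $C_0$.

Take a finitely supported prior. Let $J=0$ where $b=d$, and otherwise let $J$ attain the infimum. Put

$$\alpha=\Pr(J\ge1),\qquad\Lambda=E[\ell_J;J\ge1]\ge\alpha\log2.$$

On $\{J\ge1\}$ we have $\ell_J\le d/\rho\le r_0$. The inequality required by Lemma 2.1 is

$$E[d-R(\omega,\delta_J);J\ge1]\le E\gamma+C_0\rho\Lambda.\tag{4.1}$$

It is immediate if $E\gamma\ge d\alpha$. Otherwise, comparison of the Bayes rule with $\delta_0$ gives $E[1/t]\le C\alpha$. By Lemma 4.1, every nonnegative function $U$ of the noise then satisfies

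$$E[Ue^{-f}]\le C\|U\|_2\,\alpha.\tag{4.2}$$

This bound keeps all errors proportional to $\Lambda$, however small $\alpha$ is.

*Step 1: reduction to one expectation.* Put $f_0=c_1r_0$ and $V=V_1+(m+p)V_2$. By Lemma 2.2, $\|V\|_r\le C_2\rho h(r)$ for a constant $C_2$. By (2.2), the left side of (4.1) is at most

$$E[\gamma^*;J\ge1]\le E\gamma+E[\gamma^*-\gamma;f\le f_0]+f_0^{-1}E[|Z|^2f;J\ge1].$$

The last term is at most $C(d/r_0)\Lambda\le C\rho\Lambda$. By (4.2) and Lemma 2.2 (ii),

$$dE[\beta;f\le f_0]\le de^{f_0}E[\beta e^{-f}]\le Cde^{-c_1r_0}\alpha\le C\rho\alpha.$$

In view of Lemmas 2.3 and 2.4, it remains to prove that $E[|V|L]\le C\rho\Lambda$.

*Step 2: the labels $J\ge1$.* Conditioning on $D$ and using (4.2), we get

$$E[a_Je^{L-f};J\ge1]\le Ee^{-f}\le C\alpha.$$

Thus $\eta=(L+\log a_J-f)_+$ satisfies $E[\eta^2;J\ge1]\le C\alpha$. Now $L\le\log(1/a_J)+f+\eta$, and $V$ is independent of $(\omega,J)$. The Cauchy-Schwarz inequality and Lemma 4.1 give

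$$E[|V|L;J\ge1]\le C\rho\Lambda.$$

*Step 3: the label $J=0$.* For $0<w\le1$ we have $w\log(1/w)\le1-w$ and $w\log^2w\le2(1-w)$. Conditioning on $D$ therefore gives

$$E[h(f)L+L^2;J=0]\le E[h(f)+2;J\ge1]\le C\Lambda.\tag{4.3}$$

The last inequality uses $\|f\|_3\le C\ell_J$ and $\ell_J\le r_0$.

Let $U$ be the smallest $u\ge2$ such that $|V|\le e^5C_2\rho h(u)$. Markov's inequality with exponent $u$ gives $\Pr(U>u)\le e^{-5u}$ for $u\ge2$. Hence $\|h(U)^2e^U\|_2\le C$. Considering the cases $U\le f$ and $U>f$ separately, we see that

$$h(U)L\le h(f)L+L^2+h(U)^2e^{U-f}.$$

Now (4.2) and (4.3) give $E[|V|L;J=0]\le C\rho\Lambda$.

The three steps prove (4.1) for large $C_0$. In case (2), it remains only to note that $\log(1+t)\le4\log(m+p+\lambda)$. ■

**Proof of Theorem 4.2.** Take $\delta$ from Theorem 4.1 (2). If $\lambda\le(n+m)^7$, that theorem gives the bound. Otherwise, minimaxity and Lemma 4.2 give $R(\omega,\delta)\le d\le R(\omega,\delta_k)+C$. ■

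Assuming that the given estimators are minimax does not remove the price. Define $P^*(K)$ in the same way as $P(K)$, but require $\delta_1,\dots,\delta_K$ and $\delta$ to be minimax.

**Corollary 4.1** *Assume (1.3) and $mn^2\ge p^3$. If $p$ exceeds a constant depending only on $\kappa$, then $P^*(K)\ge c\,\varphi(K)$ for every $K\ge2$.*

**Proof.** In both random constructions in the proof of Theorem 3.1, $E\tau\le2d$. Replace each Bayes rule $\delta_k$ by the minimax estimator obtained from Theorem 4.1 (1), applied to $\delta_k$ alone. By Jensen's inequality, the average risk increases by at most $C\rho$. Hence $P^*(K)\ge c\,\varphi(K)-C\rho$ for large $K$ and $p$.

Since $\varphi(K)\ge c\rho\min(\log K,\sqrt p)$, the subtracted term is absorbed when $K$ and $p$ are large enough. The remaining values of $K$ follow from (3.1), which also holds for $P^*$. ■

**Remark 4.1** Lemma 2.1 is not constructive. The combined estimators above need not be equivariant, and they need not be convex combinations of the $\delta_k$. We do not give a computable rule with the same guarantees.

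### 4.2 Proofs of Lemmas

**Proof of Lemma 4.1.** For an $m\times p$ matrix $B$, define

$$s(B)=|B|/\sqrt d,\quad u=1\quad\text{in case (1)},$$

$$s(B)=s_{\min}(B)/\sqrt{m+p},\quad u=(m+p)^3\quad\text{in case (2)},$$

where $s_{\min}$ is the $(m\wedge p)$-th singular value. With $B=\Theta\Sigma^{-1/2}$, we have $t=u\{1+s(B)^2\}$. Put

$$f=1+\log\big[u\{1+s(XM^{-1})^2\}\big].$$

In both cases $|s(B+Z)-s(B)|^2\le2N$ and

$$s(B+Z)^2/\|W\|\le s(XM^{-1})^2\le\|W^{-1}\|\,s(B+Z)^2.$$

Therefore

$$ct/N\le e^f\le CtN(1+\|W^{-1}\|).$$

Lemma 2.2 gives the two moment bounds and also $Ef\le\log t+C$.

Let $\delta_0$ be the James-Stein estimator in case (1) and the Efron-Morris estimator in case (2). By Konno's unbiased risk estimate (see Tsukuma and Kubokawa, 2005, Lemma 3.3), their risks are below $d$ by at least

$$\frac{(d-2)^2}{n-p+3}E\frac1{\operatorname{tr}F}\qquad\text{and}\qquad\frac{(|m-p|-1)^2}{n+p+1}E\operatorname{tr}F^{-1},$$

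respectively. Each is at least $cd\,Ee^{-f}\ge cd\,e^{-Ef}\ge cd/t$. ■

**Proof of Lemma 4.2.** By equivariance we may take $\Sigma=I$. Put

$$G=X-\delta(\Psi),\qquad X^-=S^{-1/2}(XS^{-1/2})^+,\qquad H=X^-G,$$

where $+$ denotes the Moore-Penrose inverse. Then $G=XH$. Let $B$ be the $(m+n)\times p$ matrix obtained by stacking $X$ on $Y$, and let $\mu=EB$. For nonsingular $T$, we have $H(BT)=T^{-1}H(B)T$.

Condition on the column space of $B$, and let $B_0$ be an orthonormal basis of it. Then $B=B_0T$, where $T$ has conditional density proportional to

$$|\det T|^{n+m-p}\exp(-|B_0T-\mu|^2/2).$$

In the integral of this function, substitute $e^{xH(B_0)}T$ for $T$ and differentiate at $x=0$. The result is

$$E\big[\operatorname{tr}Z^tG+\operatorname{tr}\{Y^tY-(n+m)I\}H\ \big|\ B_0\big]=0.$$

No smoothness of $\Psi$ is needed here. Since $d-R=E[2\operatorname{tr}Z^tG-|G|^2]$ and $H=X^-G$, completing the square gives

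$$\begin{aligned}d-R&\le E\big|\{Y^tY-(n+m)I\}X^-\big|^2\\&\le E\big[|Y^tY-(n+m)I|^2\,\|W\|\,\|W^{-1}\|\big]\ E\big[s_{\min}(X)^{-2}\big].\end{aligned}\tag{4.4}$$

Each diagonal entry of $(Y^tY)^{-1}$ is the reciprocal of a chi-square variable with at least three degrees of freedom. The same is true, conditionally and with a noncentral chi-square, for $(X^tX)^{-1}$ when $m\ge p+2$ and for $(XX^t)^{-1}$ when $p\ge m+2$. Such reciprocals have bounded $L^{5/4}$ norm.

By Hölder's inequality, the first factor in (4.4) is thus at most $C(n+m)^5$. For the second factor, $s_{\min}(X)^{-2}\le4/\lambda$ on the event $\|Z\|\le\sqrt\lambda/2$. The complement contributes at most

$$C(m\wedge p)\Pr(\|Z\|>\sqrt\lambda/2)^{1/5}\le C(m+p)^2/\lambda,$$

by Markov's inequality for $\|Z\|^{10}$. Substituting these bounds in (4.4) proves the lemma. ■
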